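\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{A Short Analysis of the Gradient Norm Regularized Trust-Region
Algorithm for Nonconvex-Strongly Concave Minimax Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Xu showed that their gradient norm regularized trust-region (GRTR)
algorithm finds an $\mathcal{O}(\epsilon,\sqrt{\epsilon})$-second-order
stationary point of a nonconvex-strongly concave minimax problem in
$\tilde{\mathcal{O}}(\ell^{1.5}\rho^{0.5}\mu^{-1.5}\epsilon^{-1.5})$ outer
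iterations and
$\tilde{\mathcal{O}}(\ell^{2}\rho^{0.5}\mu^{-2}\epsilon^{-1.5})$ gradient
ascent steps. Here $\mu$ is the modulus of strong concavity, and $\ell$ and
$\rho$ are Lipschitz constants of the first and second derivatives. We give a
short proof of this theorem for the same algorithm and parameters. A
nonnegative potential, the scaled objective gap plus a truncated logarithm of
the gradient norm, falls by at least one in every iteration. The argument
needs no monotonicity of the objective and no count of consecutive iterations
of the same type. It also improves the result, since the logarithmic factor
in the outer bound becomes an additive term.
\end{abstract}

\section{Introduction}
This paper concerns the minimax problem
\begin{equation}\label{P}
\min_{x\in\mathbb{R}^n}\max_{y\in\mathbb{R}^m} f(x,y),
\end{equation}
in which the smooth function $f$ is $\mu$-strongly concave in $y$ and need
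not be convex in $x$. The goal is an approximate second-order stationary
point of $P(x)=\max_y f(x,y)$.

Such a point can be found in $\mathcal{O}(\epsilon^{-1.5})$ outer iterations
by cubic regularization, as shown by Luo et al.\ \cite{Luo} and Chen et al.\
\cite{Chen}, or by the trust-region methods of Yao and Xu \cite{Yao}. Wang
and Xu \cite{WX} introduced the GRTR algorithm, which adapts the universal
trust-region method of Jiang et al.\ \cite{Jiang} to \eqref{P}. It takes long
steps when the gradient is large and never evaluates $P$. Their main theorem
\cite[Theorem 2.1]{WX} bounds its outer iterations by
$\mathcal{O}(\epsilon^{-1.5}\ln\epsilon^{-1})$ and also bounds its gradient
ascent steps.

The only proof of that theorem known to us is the original one
\cite[Lemmas 2.5--2.8]{WX}. It first shows that $P$ never increases despite
the inexact derivatives, which requires a lower bound on the step length. It
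then sorts the iterations into those that decrease $P$ sufficiently and those
that contract the gradient, and counts the former. Finally, it bounds all
gradients uniformly in order to limit the length of each run of contractions.

\subsection{Contributions}
We replace these stages by one inequality, $\Phi_{t+1}\le\Phi_t-1$, for the
potential
\begin{equation}\label{Phi}
\Phi_t=\frac{128\sqrt{L_2}}{\epsilon^{3/2}}\bigl(P(x_t)-P^*\bigr)+\psi_t,
\qquad
\psi_t=\log_3\max\Bigl\{1,\frac{5\|g_t\|}{\epsilon}\Bigr\}.
\end{equation}
Here $g_t$ is the computed gradient, $P^*$ is a lower bound on $P$, and $L_2$
is a Lipschitz constant of $\nabla^2P$. The inequality holds because one
quantity, the norm of the gradient of the Taylor model at the new point,
controls both the next gradient and the decrease of $P$. A step that makes
the gradient large therefore pays in advance for the iterations needed to
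make it small again.

Both bounds of \cite[Theorem 2.1]{WX} follow with their original constants,
and the outer bound improves from a product to a sum; see Table \ref{tab}.
The product form in \cite{WX} tacitly requires that $\epsilon$ not be too
large. We make this condition explicit, and show in Section \ref{range} that
some such condition is necessary.

\begin{table}[ht]
\centering
\caption{Two analyses of the outer iterations of GRTR. The quantities $K$ and
$G$ are defined in \eqref{KG}, and $K$ is proportional to
$\epsilon^{-3/2}$.}\label{tab}
\medskip
\begin{tabular}{lcc}
\toprule
 & Wang and Xu \cite{WX} & This paper\\
\midrule
Monotonicity of $P(x_t)$ & needed & not needed\\
A priori gradient bound & at every iterate & at $x_0$ only\\
Counting argument & two index sets, run lengths & one telescoping sum\\
Resulting bound & $(\lceil\log_3(G/\epsilon)\rceil+1)K+1$
 & $K+\log_3(G/\epsilon)$\\
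\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}
The scheme of sufficient decrease or contraction used in \cite{WX} comes from
\cite{Jiang}. Similar counts appear for regularized Newton methods in
\cite{Gratton,Shestakov}, again with a logarithmic factor. Our one-step
estimates start from the same Taylor expansions as
\cite[Lemmas 2.3 and 2.4]{Jiang} and \cite[Lemma 2.5]{WX}. Jiang et al.\ also
observed that a large trust-region multiplier forces a large decrease, and
used this to bound the gradients uniformly \cite[Lemma 3.2]{Jiang}.

Telescoping the ratios of successive gradient norms is a known device for
gradient-regularized Newton methods; see Doikov et al.\ \cite{DMN} for convex
problems. The result closest to ours in technique is that of Semenov et al.\
\cite[Theorem 1]{Semenov}, whose nonconvex bound has an additive logarithm.
It concerns first-order stationarity and positive semidefinite Hessian
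approximations. The term $\psi_t$ in \eqref{Phi} is a truncated form of this
device. What we add is its use for trust-region steps with indefinite
Hessians and inexact gradients, up to second-order stationarity.

For other minimization algorithms, first-order bounds without a logarithmic
factor were obtained by Hamad and Hinder \cite{Hamad} and Sirotenko
\cite{Sirotenko}, who use a modified acceptance ratio, and by Zhou et al.\
\cite{Zhou}, who regularize with the smallest gradient norm seen so far. For
\eqref{P}, the recent algorithm of \cite{ECRN} has a better dependence on the
condition number. These results do not cover the GRTR iterates.

\medskip\noindent\textbf{Notation.}
Vectors carry the Euclidean norm and matrices the induced norm. We write
$y^*(x)$ for the maximizer of $f(x,\cdot)$ and
$H=\nabla^2_{xx}f-\nabla^2_{xy}f\,(\nabla^2_{yy}f)^{-1}\nabla^2_{yx}f$. The
symbol $\tilde{\mathcal{O}}$ suppresses logarithmic factors.

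\section{The gradient norm regularized trust-region algorithm}
Algorithm \ref{alg} is the method of \cite{WX}. Each iteration approximates
$y^*(x_t)$ by accelerated gradient ascent, and then minimizes a regularized
quadratic model of $P$ over a ball. We let the iteration run indefinitely and
bound the first time at which it reaches an approximate stationary point.

\begin{algorithm}[ht]
\caption{GRTR \cite{WX}}\label{alg}
\begin{algorithmic}
\STATE \textbf{Step 1}: Choose $x_0$, $y_{-1}$ and the parameters
$\epsilon,\sigma,r,\eta_y,\theta$. Start from $t=0$.
\STATE \textbf{Step 2}: With $u_0=v_0=y_{t-1}$, compute
\[
u_{k+1}=v_k+\eta_y\nabla_yf(x_t,v_k),\quad
v_{k+1}=u_{k+1}+\theta(u_{k+1}-u_k)\qquad(0\le k<N_t).
\]
\STATE \textbf{Step 3}: Put $y_t=u_{N_t}$, $g_t=\nabla_xf(x_t,y_t)$ and
$H_t=H(x_t,y_t)$.
\STATE \textbf{Step 4}: Let $s_t$ be a global solution of
\begin{equation}\label{tr}
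\min_s\ g_t^\top s+\tfrac12s^\top\bigl(H_t+\sigma\|g_t\|^{1/2}I\bigr)s
\quad\text{s.t.}\quad \|s\|\le r\max\{\|g_t\|,\epsilon\}^{1/2}.
\end{equation}
\STATE \textbf{Step 5}: Put $x_{t+1}=x_t+s_t$, increase $t$ by one and return
to Step 2.
\end{algorithmic}
\end{algorithm}

\subsection{Complexity analysis}
The hypotheses and parameters are those of \cite{WX}.

\begin{ass}\label{ass}
The function $f$ is twice differentiable and $\mu$-strongly concave in $y$,
and
\begin{enumerate}
\item[(i)] $\nabla f$ is $\ell$-Lipschitz;
\item[(ii)] each of $\nabla^2_{xx}f$, $\nabla^2_{xy}f$, $\nabla^2_{yx}f$,
$\nabla^2_{yy}f$ is $\rho$-Lipschitz, where $\rho>0$;
\item[(iii)] $P\ge P^*$ for some real number $P^*$.
\end{enumerate}
\end{ass}

Put $\kappa=\ell/\mu$, $L_1=\ell(1+\kappa)$, $L_H=\rho(1+\kappa)^2$ and
$L_2=\rho(1+\kappa)^3$. Throughout this subsection, Assumption \ref{ass}
holds, $0<\epsilon\le1$, and
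\begin{equation}\label{par}
\begin{gathered}
\sigma=\frac{\sqrt{L_2}}2,\qquad r=\frac1{4\sqrt{L_2}},\qquad
\eta_y=\frac1\ell,\qquad \theta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\\
\epsilon_1=\min\Bigl\{\frac1{96},\frac{\sqrt{L_2}}{16L_1}\Bigr\}\epsilon^{3/2},
\qquad \epsilon_2=\frac{\sqrt{L_2\epsilon}}{12},\qquad
A=\min\Bigl\{\frac{\epsilon_1}\ell,\frac{\epsilon_2}{2L_H}\Bigr\}.
\end{gathered}
\end{equation}
The inner loop lengths are positive integers with
\begin{equation}\label{N}
N_t\ge\bar N_t:=2\sqrt\kappa\ln\frac{\sqrt{\kappa+1}\,d_t}{A},\qquad
d_0=\|y_{-1}-y^*(x_0)\|,\quad d_t=A+\kappa\|s_{t-1}\|\ \ (t\ge1).
\end{equation}
As in \cite{WX}, the inner cost is measured by the thresholds $\bar N_t$. The
least admissible integer $N_t$ is at most $\max\{\bar N_t,0\}+1$.

\begin{defi}\label{def}
Given constants $\xi,\zeta>0$ independent of $\epsilon$, a point $x$ is an
$\mathcal{O}(\epsilon,\sqrt\epsilon)$-second-order stationary point if
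$\|\nabla P(x)\|\le\xi\epsilon$ and
$\nabla^2P(x)\succeq-\zeta\sqrt\epsilon\,I$. Let $T(\epsilon)$ be the first
$t$ for which $x_t$ is such a point. Unless stated otherwise, we take the
values obtained in \cite[Lemma 2.6]{WX}, namely $\xi=\frac{97}{96}$ and
$\zeta=\frac{19}{12}\sqrt{L_2}$.
\end{defi}

We use three textbook facts.
\begin{enumerate}
\item[(F1)] \cite[Lemma 4.1.1]{Nesterov} If $\nabla^2P$ is $L_2$-Lipschitz,
then for all $x$ and $s$,
\begin{gather*}
P(x+s)\le P(x)+\nabla P(x)^\top s+\tfrac12s^\top\nabla^2P(x)s
+\tfrac{L_2}6\|s\|^3,\\
\|\nabla P(x+s)-\nabla P(x)-\nabla^2P(x)s\|\le\tfrac{L_2}2\|s\|^2.
\end{gather*}
\item[(F2)] \cite[(2.2.23)]{Nesterov} Since $f(x_t,\cdot)$ is $\mu$-strongly
concave with $\ell$-Lipschitz gradient, the accelerated method in Step 2
satisfies
$\|u_k-y^*(x_t)\|\le\sqrt{\kappa+1}\,e^{-k/(2\sqrt\kappa)}\|u_0-y^*(x_t)\|$.
\item[(F3)] \cite[Theorem 4.1]{NW} A global solution $s_t$ of \eqref{tr} has
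a multiplier $\lambda_t\ge0$, which is zero if the constraint is inactive,
such that
\begin{equation}\label{kkt}
g_t+H_ts_t=-\nu_ts_t,\qquad H_t+\nu_tI\succeq0,\qquad
\text{where }\ \nu_t:=\sigma\|g_t\|^{1/2}+\lambda_t.
\end{equation}
\end{enumerate}

The first two lemmas are known preliminaries, from \cite{Chen} and
\cite[Lemma 2.4]{WX} respectively. We include their standard proofs for
completeness.

\begin{lem}\label{smooth}
We have $\nabla P(x)=\nabla_xf(x,y^*(x))$ and $\nabla^2P(x)=H(x,y^*(x))$. The
maps $y^*$, $\nabla P$, $H$ and $\nabla^2P$ are Lipschitz with constants
$\kappa$, $L_1$, $L_H$ and $L_2$ respectively.
\end{lem}
\begin{proof}
Each block of $\nabla^2f$ has norm at most $\ell$, and
$\|(\nabla^2_{yy}f)^{-1}\|\le1/\mu$. The implicit function theorem, applied
to $\nabla_yf(x,y^*(x))=0$, shows that $y^*$ has Jacobian
$-(\nabla^2_{yy}f)^{-1}\nabla^2_{yx}f$, of norm at most $\kappa$. The chain
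rule gives both formulas, and $\|H\|\le\ell+\ell^2/\mu=L_1$. By the identity
$B_1^{-1}-B_2^{-1}=B_1^{-1}(B_2-B_1)B_2^{-1}$, the map
$(\nabla^2_{yy}f)^{-1}$ is $\rho/\mu^2$-Lipschitz. Hence $H$ has Lipschitz
constant $\rho+2\rho\kappa+\rho\kappa^2=L_H$, and $\nabla^2P$ has Lipschitz
constant $(1+\kappa)L_H=L_2$.
\end{proof}

\begin{lem}\label{inner}
For every $t\ge0$, $\|g_t-\nabla P(x_t)\|\le\epsilon_1$ and
$\|H_t-\nabla^2P(x_t)\|\le\epsilon_2$.
\end{lem}
\begin{proof}
Suppose that $\|y_{t-1}-y^*(x_t)\|\le d_t$, which is true for $t=0$. Then
(F2) and \eqref{N} give $\|y_t-y^*(x_t)\|\le A$, and so
$\|y_t-y^*(x_{t+1})\|\le A+\kappa\|s_t\|=d_{t+1}$. By induction,
$\|y_t-y^*(x_t)\|\le A$ for all $t$. By Lemma \ref{smooth}, the two errors
are at most $\ell A\le\epsilon_1$ and $L_HA\le\epsilon_2$.
\end{proof}

We now turn to the outer iteration. The shift $\nu_t$ certifies both
stationarity conditions at once. Let
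\[
\tau=\inf\{t\ge0:\nu_t\le\sigma\sqrt\epsilon\}.
\]
If $\tau$ is finite, then \eqref{kkt} gives $\|g_\tau\|\le\epsilon$ and
$H_\tau\succeq-\sigma\sqrt\epsilon\,I$. By Lemma \ref{inner},
$\|\nabla P(x_\tau)\|\le\frac{97}{96}\epsilon$ and
$\nabla^2P(x_\tau)\succeq-\frac7{12}\sqrt{L_2\epsilon}\,I$. Thus
$T(\epsilon)\le\tau$, and it suffices to bound $\tau$.

Let $\delta=r\sqrt\epsilon$ be the smallest possible trust-region radius. As
$\sigma r=1/8$, we may write
\begin{equation}\label{b}
b_t:=\frac{8\nu_t\|s_t\|}{\epsilon}
=\frac{\nu_t}{\sigma\sqrt\epsilon}\cdot\frac{\|s_t\|}{\delta}.
\end{equation}
This is the norm of the model gradient $g_t+H_ts_t$ in units of $\epsilon/8$.
The next lemma shows that it controls both terms of the potential.

\begin{lem}\label{step}
For every $t<\tau$,
\[
P(x_t)-P(x_{t+1})\ge\frac{\epsilon\|s_t\|}{96}\,(4b_t-1),
\qquad
\|g_{t+1}\|\le\frac\epsilon5\max\{1,b_t\}.
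\]
\end{lem}
\begin{proof}
Since $t<\tau$, we have $\nu_t\ge\sigma\max\{\|g_t\|,\epsilon\}^{1/2}$. The
constraint in \eqref{tr} and the values \eqref{par} therefore give
\[
L_2\|s_t\|\le\frac{\nu_t}2,\qquad \epsilon_2\le\frac{\nu_t}6,\qquad
\epsilon_1\le\frac\epsilon{96}.
\]
By \eqref{kkt},
\[
g_t^\top s_t+\tfrac12s_t^\top H_ts_t
=-\tfrac12s_t^\top(H_t+\nu_tI)s_t-\tfrac12\nu_t\|s_t\|^2
\le-\tfrac12\nu_t\|s_t\|^2.
\]
The first inequality of (F1) and Lemma \ref{inner} now yield
\begin{align*}
P(x_t)-P(x_{t+1})
&\ge\Bigl(\frac{\nu_t}2-\frac{\epsilon_2}2-\frac{L_2\|s_t\|}6\Bigr)\|s_t\|^2
-\epsilon_1\|s_t\|\\
&\ge\frac{\nu_t}3\|s_t\|^2-\frac{\epsilon}{96}\|s_t\|
=\frac{\epsilon\|s_t\|}{96}(4b_t-1).
\end{align*}
Likewise, the second inequality of (F1), Lemma \ref{inner} and
$\|g_t+H_ts_t\|=\nu_t\|s_t\|$ yield
\[
\|g_{t+1}\|
\le\Bigl(\nu_t+\epsilon_2+\frac{L_2\|s_t\|}2\Bigr)\|s_t\|+2\epsilon_1
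\le\frac{17}{12}\nu_t\|s_t\|+\frac\epsilon{48}
=\frac{17b_t+2}{96}\,\epsilon.
\]
The second claim follows because $19/96<1/5$.
\end{proof}

We can now prove that the potential \eqref{Phi} decreases.

\begin{lem}\label{pot}
For every $t<\tau$, $\Phi_{t+1}\le\Phi_t-1$.
\end{lem}
\begin{proof}
The weight of $P$ in \eqref{Phi} equals $32/(\epsilon\delta)$, so Lemma
\ref{step} gives
\begin{equation}\label{drop}
\Phi_t-\Phi_{t+1}\ge\frac{\|s_t\|}{\delta}\cdot\frac{4b_t-1}3
+\psi_t-\log_3\max\{1,b_t\}.
\end{equation}
If $\|s_t\|\ge\delta$, then $b_t\ge1$ by \eqref{b}. The first term on the
right of \eqref{drop} is then at least $b_t$, and $\psi_t\ge0$. Hence
\[
\Phi_t-\Phi_{t+1}\ge b_t-\log_3b_t\ge1.
\]
If $\|s_t\|<\delta$, the constraint is inactive and $\lambda_t=0$. Thus
$(\|g_t\|/\epsilon)^{1/2}=\nu_t/(\sigma\sqrt\epsilon)>1$, and \eqref{b} gives
$\max\{1,b_t\}\le\|g_t\|/\epsilon$. The first term on the right of
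\eqref{drop} is at least $-1/3$. Since $5^3>3^4$,
\[
\Phi_t-\Phi_{t+1}\ge-\frac13+\log_3\frac{5\|g_t\|}\epsilon
-\log_3\frac{\|g_t\|}\epsilon=\log_35-\frac13>1. \qedhere
\]
\end{proof}

To state the theorem with the constants of \cite{WX}, let
$\Delta=P(x_0)-P^*$ and
\begin{equation}\label{KG}
K=128\sqrt{L_2}\,\Delta\,\epsilon^{-3/2},\qquad
C=\bigl(128\sqrt{L_2}\,\Delta\bigr)^{2/3},\qquad
G=2+\max\bigl\{rL_1\sqrt C+C,\ rL_1\bigr\}.
\end{equation}

\begin{thm}\label{main}
Let Assumption \ref{ass} hold, let $0<\epsilon\le1$, and run Algorithm
\ref{alg} with \eqref{par} and \eqref{N}. Then
\begin{align}
T(\epsilon)&\le128\sqrt{L_2}\,\Delta\,\epsilon^{-3/2}+\log_3(G/\epsilon),
\label{outer}\\
\sum_{t=0}^{T(\epsilon)}\bar N_t&\le
2\sqrt\kappa\ln\frac{\sqrt{\kappa+1}\,\|y_{-1}-y^*(x_0)\|}A
+2\sqrt\kappa\,T(\epsilon)\ln\frac{\sqrt{\kappa+1}\,(A+\kappa r\sqrt G)}A.
\label{total}
\end{align}
In particular, if also $\epsilon\le C$, then
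\begin{equation}\label{product}
T(\epsilon)\le128\bigl(\lceil\log_3(G/\epsilon)\rceil+1\bigr)
\sqrt{L_2}\,\Delta\,\epsilon^{-3/2}+1.
\end{equation}
\end{thm}
\begin{proof}
Since $\Phi_t\ge0$, Lemma \ref{pot} shows that $\tau$ is finite and
\begin{equation}\label{raw}
T(\epsilon)\le\tau\le\Phi_0=K+\psi_0.
\end{equation}
It remains to bring in $G$. Let $t\le\tau$. As $\Phi_t\le\Phi_0$, either
$P(x_t)\le P(x_0)$, or $\psi_t<\psi_0$ and so $\|g_t\|<\|g_0\|$. Moreover,
the Lipschitz continuity of $\nabla P$ gives, for every $x$,
\[
P^*\le P\bigl(x-\nabla P(x)/L_1\bigr)\le P(x)-\|\nabla P(x)\|^2/(2L_1).
\]
Applying this and Lemma \ref{inner} at $x_t$ in the first case, and at $x_0$
in the second, we get
\[
\|g_t\|\le\epsilon_1+\sqrt{2L_1\Delta}\le G/8.
\]
The last step uses $\epsilon_1\le1/4$ and
$G\ge2+2(rL_1C^{3/2})^{1/2}=2+8\sqrt{2L_1\Delta}$, which is the
arithmetic-geometric mean inequality.

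Since also $\epsilon\le G$, we obtain $\psi_0\le\log_3(G/\epsilon)$ and
$\|s_t\|\le r\sqrt G$ for $t\le\tau$. The first bound turns \eqref{raw} into
\eqref{outer}, and the second gives \eqref{total} term by term. Finally, if
$\epsilon\le C$, then $K=(C/\epsilon)^{3/2}\ge1$. Hence
$K+\log_3(G/\epsilon)\le(1+\log_3(G/\epsilon))K$, which proves
\eqref{product}.
\end{proof}

\begin{rem}
Inequalities \eqref{product} and \eqref{total} are the two assertions of
\cite[Theorem 2.1]{WX}. The stronger bound \eqref{outer} reads
$\mathcal{O}(\Delta\ell^{1.5}\rho^{0.5}\mu^{-1.5}\epsilon^{-1.5})
+\log_3(G/\epsilon)$. Its leading term has the same order as the bounds in
\cite{Chen,Luo}, with no logarithmic loss. Note also that Lemmas \ref{step}
and \ref{pot} do not involve $L_1$, and use the gradient tolerance only
through $\epsilon_1\le\epsilon/96$. Theorem \ref{main} therefore remains true
with the looser choice $\epsilon_1=\epsilon/96$.
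\end{rem}

\subsection{The range of the target accuracy}\label{range}
No range for $\epsilon$ is stated in \cite[Theorem 2.1]{WX}. This subsection,
which is not needed for the proof above, explains our two conditions. The
condition $\epsilon\le1$ is used tacitly in \cite[Lemma 2.6]{WX} to obtain
$\xi=97/96$.

The condition $\epsilon\le C$, that is, $K\ge1$, concerns only the product
form \eqref{product}, and it cannot simply be dropped. For $M\ge1$ and
$x=(p,q)$, take
\[
f(x,y)=\tfrac12\bigl(M^5p^2+Mq^2-M^5y^2\bigr),\qquad
x_0=(M^{-3},4/M),\qquad\epsilon=1.
\]
Assumption \ref{ass} holds with $\ell=\mu=M^5$, $\rho=1/2$ and $P^*=0$. Thus
$L_2=4$ and $\sigma=1$, and $g_t$ and $H_t$ are exact. Since $g_0=(M^2,4)$,
we have $\nu_0\ge M$. By \eqref{kkt}, the second coordinate of
$\nabla P(x_1)$ is $4\nu_0/(M+\nu_0)\ge2$. So $T(\epsilon)\ge2$. On the other
hand, $\Delta=17/(2M)$ and $G=\mathcal{O}(M^5)$, so the right side of
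\eqref{product} tends to $1$ as $M\to\infty$. The discrepancy arises because
\cite[Lemma 2.8]{WX} omits the run of contractions before the first
sufficient decrease. Counting that run gives the bound
$K+(K+1)\lceil\log_3(G/\epsilon)\rceil$, which \eqref{outer} implies for all
$\epsilon\le1$.

One may instead read the statement in \cite{WX} as allowing any $\xi$ and
$\zeta$ independent of $\epsilon$. Theorem \ref{main} covers this reading for
every $\epsilon>0$. If $\Delta=0$, then $x_0$ minimizes $P$ and
$T(\epsilon)=0$. Otherwise put $\epsilon_0=\min\{1,C\}$, and enlarge the
constants so that $\xi\ge\|\nabla P(x_0)\|/\epsilon_0$ and
$\zeta\ge L_1/\sqrt{\epsilon_0}$. Then $T(\epsilon)=0$ for
$\epsilon>\epsilon_0$, and the proof above applies unchanged for
$\epsilon\le\epsilon_0$.

\section{Conclusions}
The complexity theorem for the GRTR algorithm follows from two Taylor
estimates and one potential function. The same argument removes the
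logarithmic factor from the leading term of the outer bound and permits a
looser inner tolerance. We have not treated the inexact and
Levenberg-Marquardt variants in \cite{WX}. For the inexact trust-region
variant, the conditions imposed on boundary steps do not include the identity
in \eqref{kkt}, so Lemma \ref{step} would need a substitute.

\end{document}
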